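# A short proof of the spectral cut-off bounds for robust PCA in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giulini bounded the error made in estimating a Lipschitz function of a covariance operator, with no assumption on the spectral gap. We derive her operator norm bound, in a stronger form, from one elementary inequality on vectors and the Cauchy–Schwarz inequality. The proof uses neither the eigenvalues nor the eigenvectors of the estimator. We also give a short proof of the companion bound in the Frobenius norm.

## 1. Introduction

Principal Component Analysis (PCA) represents a random vector through the leading eigenvectors of its covariance operator $\Sigma$. In practice $\Sigma$ is replaced with an estimator $\widehat\Sigma$, and the projector on these eigenvectors becomes unstable when the last retained eigenvalue is close to the next one.

Giulini [7], [8] proposed to use $f(\Sigma)$ in place of the projector, where $f$ is a Lipschitz cut-off. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $b$ be the accuracy of the estimator, defined in section 2.1. Her main result [8, Proposition 3.2] states that, with high probability, every $1/L$-Lipschitz function $f$ satisfies

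$$
\|f(\Sigma)-f(\widehat\Sigma)\|_\infty\le \min_{\tau\ge1}L^{-1}\Biggl(b+\sqrt{4\tau b^2+2\sum_{i>\tau}\lambda_i^2}\Biggr).\tag{1.1}
$$

The difficulty is that a Lipschitz function need not be Lipschitz on operators for the operator norm (see Aleksandrov, Peller [2] for the history). It is Lipschitz for the Frobenius norm, by a theorem of Birman and Solomyak (see Gesztesy, Pushnitski, Simon [5, Theorem 4.1]), and the proof in [7], [8] passes through that norm. It first compares the two spectra, and introduces a third operator with the eigenvalues of $\Sigma$ and the eigenvectors of $\widehat\Sigma$. It then bounds the overlaps between the two eigenbases and splits a double series of overlaps into three parts.

Our proof needs none of these steps. We apply $f(\Sigma)$ and $f(\widehat\Sigma)$ to a vector and compare both with multiplication by the same scalar $f(c)$. We take $c=\lambda_i$ on the $i$-th eigenvector of $\Sigma$, for $i\le\tau$, and $c=\lambda_{\tau+1}/2$ on the orthogonal complement of these eigenvectors. The Cauchy–Schwarz inequality then gives a bound smaller than (1.1).

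Comparing a function of an operator with a scalar is a standard use of the spectral theorem (see e.g. Dragomir [4]). Testing $\Sigma-\widehat\Sigma$ on an eigenvector is also classical, and is done in [8, Lemma 4.1]. The closest general results are the logarithmic estimates of Aleksandrov, Peller [1], [2, section 11]. They are asymptotically better, but they rely on harmonic analysis and Schur multipliers, and their constants are unspecified, so that as stated they do not give (1.1). Giulini returns to the problem in the later article [9]. We have seen only its abstract, and our comparisons refer to [7], [8].

Section 2 describes the setting and gives an eigenvalue estimate, which we need only for the Frobenius norm. Section 3 states the cut-off bounds, and section 4 contains the proofs. The whole proof of the operator norm bound consists of equation (2.2) and sections 4.2 and 4.3.

## 2. Estimate of the eigenvalues

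### 2.1. Background

We work under the hypotheses of [8, section 3]. Let $\mathcal H$ be a separable real Hilbert space, and let $\Sigma$ be the covariance operator of a square integrable random vector in $\mathcal H$. Write

$$
\Sigma=\sum_{i\ge1}\lambda_i\langle\,\cdot\,,p_i\rangle p_i,\qquad \lambda_1\ge\lambda_2\ge\cdots\ge0,
$$

with $(p_i)$ orthonormal. If $\mathcal H$ has finite dimension $d$, we set $\lambda_i=0$ for $i>d$, and it is enough to consider $\tau\le d$ below. The operator norm is denoted by $\|\cdot\|_\infty$ and the Frobenius (Hilbert–Schmidt) norm by $\|\cdot\|_{HS}$.

Let $B:\mathbb R\to\mathbb R_+$ be non-decreasing, with $B(t+a)\le B(t)+a/2$ for $a\ge0$. The estimator $\widehat\Sigma$ is a bounded self-adjoint operator, not necessarily non-negative. The hypothesis is that, on an event $\Omega$ of probability at least $1-\epsilon$, every unit vector $u$ satisfies

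$$
\bigl|\langle\Sigma u,u\rangle-\langle\widehat\Sigma u,u\rangle\bigr|\le \min\Bigl\{B\bigl(\langle\Sigma u,u\rangle\bigr),\,B\bigl(\langle\widehat\Sigma u,u\rangle\bigr)\Bigr\}.\tag{2.1}
$$

Estimators of this kind are built in Giulini [6]. Their construction plays no role here.

Put $b=B(\lambda_1)$. The norm of a self-adjoint operator is the supremum of the absolute value of its quadratic form on the unit sphere. Since $\langle\Sigma u,u\rangle\le\lambda_1$ there, we have on $\Omega$

$$
\|\Sigma-\widehat\Sigma\|_\infty\le b.\tag{2.2}
$$

### 2.2. The eigenvalue bound

Whenever the eigenvalues of the estimator appear, it is understood, as in [8], that its positive part has the form

$$
\widehat\Sigma_+=\sum_{i\ge1}\widehat\lambda_i\langle\,\cdot\,,q_i\rangle q_i,\qquad\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots\ge0,
$$

with $(q_i)$ orthonormal.

**Proposition 2.1.** *For every $i$ there is a unit vector $u$ such that both $\lambda_i$ and $\widehat\lambda_i$ lie between $s=\langle\Sigma u,u\rangle$ and $t=\langle\widehat\Sigma u,u\rangle$. Consequently, on $\Omega$,*

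$$
|\lambda_i-\widehat\lambda_i|\le|s-t|\le B(\min\{s,t\})\le B\bigl(\min\{\lambda_i,\widehat\lambda_i\}\bigr).\tag{2.3}
$$

The proof, in section 4.1, is the Courant–Fischer dimension count, also used in [8].

Equation (2.3) contains both eigenvalue bounds of [8, equation (3.2)]. The same chain works with $|\max\{x,\sigma\}-\max\{y,\sigma\}|$ in place of the distance $|x-y|$, for any threshold $\sigma$. This is the passage from Proposition 2.1 to Proposition 2.2 in [8].

## 3. Robust PCA

For a function $f:\mathbb R\to\mathbb R$, the operators $f(\Sigma)$ and $f(\widehat\Sigma)$ are defined by the spectral theorem. The main result is the following.

**Proposition 3.1. (Operator norm)** *On $\Omega$, hence with probability at least $1-\epsilon$, for every $1/L$-Lipschitz function $f$ and every integer $\tau\ge0$,*

$$
\|f(\Sigma)-f(\widehat\Sigma)\|_\infty\le L^{-1}\sqrt{\tau b^2+(b+\lambda_{\tau+1})^2}.\tag{3.1}
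$$

The proof, in section 4.3, uses nothing about the estimator beyond (2.2).

The proposition implies (1.1). Indeed, by the triangle inequality in $\mathbb R^2$,

$$
\sqrt{\tau b^2+(b+\lambda_{\tau+1})^2}\le b+\sqrt{\tau b^2+\lambda_{\tau+1}^2}\le b+\sqrt{4\tau b^2+2\sum_{i>\tau}\lambda_i^2}.
$$

This also secures the constant $4$ in (1.1). The proof in [8] uses the inequality $\sum_i(\lambda_i-\lambda_k)^2\langle q_k,p_i\rangle^2\le2b^2$, which is equation (4.1) there. For $\Sigma=\operatorname{diag}(3,0)$, $\widehat\Sigma=\operatorname{diag}(1,2)$, $B\equiv2$ and $k=1$, its left side is $9$ and its right side is $8$. The argument given for it proves the bound $4b^2$, which would lead to $8\tau$ in place of $4\tau$.

The same example shows that the constant in the projector bound [8, Proposition 3.1] must be enlarged in rank one. That bound assumes a spectral gap and falls under the theory of Davis, Kahan [3]. We do not need it.

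Choosing $\tau$ gives a worst case bound in terms of the trace.

**Corollary 3.1.** *On $\Omega$, for every $1/L$-Lipschitz function $f$,*

$$
\|f(\Sigma)-f(\widehat\Sigma)\|_\infty\le L^{-1}\min\Bigl\{\sqrt{b\operatorname{Tr}(\Sigma)+4b^2},\ \ b+\sqrt2\,\bigl(b^2\operatorname{Tr}(\Sigma)\bigr)^{1/3}\Bigr\}.
$$

The first term implies [8, Corollary 3.1], where the trace carries the factor $4\sqrt2$. When $b$ is of order $n^{-1/2}$ for a sample of size $n$, the second term gives the rate $n^{-1/3}$. The rate $n^{-1/4}$, whose optimality is left open in [8], is therefore not optimal.

This last conclusion can also be drawn from earlier work. The estimate of Aleksandrov, Peller [1] for Lipschitz functions on an interval (recalled in [2, section 1]), applied to $[-b,\lambda_1+b]$, bounds the same error by $CL^{-1}b\,\bigl(1+\log(2+\lambda_1/b)\bigr)$, with $C$ an absolute constant.

For the Frobenius norm we use the shrunk estimator of [8],

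$$
\widetilde\Sigma=\sum_{i\ge1}\widetilde\lambda_i\langle\,\cdot\,,q_i\rangle q_i,\qquad\widetilde\lambda_i=\bigl[\widehat\lambda_i-B(\widehat\lambda_i)\bigr]_+.
$$

By (2.3), we have $0\le\widetilde\lambda_i\le\lambda_i$ on $\Omega$.

**Proposition 3.2. (Frobenius norm)** *On $\Omega$, for every $1/L$-Lipschitz function $f$ and every integer $\tau\ge0$,*

$$
L\,\|f(\Sigma)-f(\widetilde\Sigma)\|_{HS}\le\|\Sigma-\widetilde\Sigma\|_{HS}\le\sqrt{\frac{25}{2}\,\tau b^2+2\sum_{i>\tau}\lambda_i^2}.\tag{3.2}
$$

*Moreover,*

$$
\|\Sigma-\widetilde\Sigma\|_{HS}^2\le\frac52\,b\operatorname{Tr}(\Sigma).\tag{3.3}
$$

The proof is in section 4.4. Equation (3.2) is [8, Proposition 3.3] with $25/2$ in place of $13$. Equation (3.3) implies [8, Corollary 3.2], where the corresponding quantity is $11\,b\operatorname{Tr}(\Sigma)+13b^2$.

## 4. Proofs

All the arguments are deterministic. We fix an outcome in $\Omega$.

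### 4.1. Proof of Proposition 2.1

A subspace of dimension $i$ contains a unit vector orthogonal to any $i-1$ given vectors.

If $\widehat\lambda_i\le\lambda_i$, take a unit vector $u\in\operatorname{span}\{p_1,\dots,p_i\}$ orthogonal to $q_1,\dots,q_{i-1}$. Then

$$
t\le\langle\widehat\Sigma_+u,u\rangle\le\widehat\lambda_i\le\lambda_i\le s.
$$

Otherwise $\widehat\lambda_i>\lambda_i\ge0$, so that $\widehat\Sigma$ and $\widehat\Sigma_+$ agree on $\operatorname{span}\{q_1,\dots,q_i\}$. A unit vector $u$ in this span, orthogonal to $p_1,\dots,p_{i-1}$, gives $s\le\lambda_i<\widehat\lambda_i\le t$.

In both cases (2.3) follows from (2.1) and the monotonicity of $B$. ∎

### 4.2. A technical result

**Lemma 4.1.** *Let $M,M'$ be bounded self-adjoint operators and let $f$ be $1/L$-Lipschitz. For every $u\in\mathcal H$ and $c\in\mathbb R$,*

$$
L\,\|f(M)u-f(M')u\|\le\|Mu-M'u\|+2\|Mu-cu\|.
$$

*Proof.* Let $T$ be $M$ or $M'$, and let $\mu$ be the spectral measure of $T$ associated with $u$. Then

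$$
L^2\|f(T)u-f(c)u\|^2=\int L^2|f(x)-f(c)|^2\,d\mu(x)\le\int|x-c|^2\,d\mu(x)=\|Tu-cu\|^2.
$$

Using the triangle inequality twice, we get

$$
L\,\|f(M)u-f(M')u\|\le\|Mu-cu\|+\|M'u-cu\|\le2\|Mu-cu\|+\|Mu-M'u\|.\qquad∎
$$

### 4.3. Proof of Proposition 3.1

Put $D=L\bigl(f(\Sigma)-f(\widehat\Sigma)\bigr)$. We apply Lemma 4.1 to $M=\Sigma$ and $M'=\widehat\Sigma$, together with (2.2). The choice $u=p_i$, $c=\lambda_i$ gives

$$
\|Dp_i\|\le b.
$$

The subspace $\{p_1,\dots,p_\tau\}^\perp$ is invariant under $\Sigma$, and the spectrum of $\Sigma$ on it lies in $[0,\lambda_{\tau+1}]$. For $v$ in this subspace and $c=\lambda_{\tau+1}/2$, we thus have $2\|\Sigma v-cv\|\le\lambda_{\tau+1}\|v\|$, so that

$$
\|Dv\|\le(b+\lambda_{\tau+1})\|v\|.
$$

Write any unit vector as $u=\sum_{i\le\tau}a_ip_i+v$, with $v$ as above and $\sum_{i\le\tau}a_i^2+\|v\|^2=1$. By the Cauchy–Schwarz inequality,

$$
\|Du\|\le b\sum_{i\le\tau}|a_i|+(b+\lambda_{\tau+1})\|v\|\le\sqrt{\tau b^2+(b+\lambda_{\tau+1})^2}.\qquad∎
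$$

*Proof of Corollary 3.1.* For $h>0$, let $\tau$ be the number of indices $i$ with $\lambda_i>h$. Then $\tau\le\operatorname{Tr}(\Sigma)/h$ and $\lambda_{\tau+1}\le h$, so that

$$
\|D\|_\infty^2\le b^2\operatorname{Tr}(\Sigma)/h+(b+h)^2.
$$

The choice $h=b$ gives the first bound. The choice $h=(b^2\operatorname{Tr}(\Sigma))^{1/3}$ gives the second, since $h^2+(b+h)^2\le(b+\sqrt2h)^2$. If the chosen value is zero, let $h$ decrease to $0$ instead. ∎

### 4.4. Proof of Proposition 3.2

Put $E=\Sigma-\widetilde\Sigma$. If $u$ is an eigenvector of $\Sigma$ with eigenvalue $c$, Lemma 4.1 gives

$$
L\,\|f(\Sigma)u-f(\widetilde\Sigma)u\|\le\|Eu\|.
$$

Squaring and summing over an orthonormal eigenbasis of $\Sigma$ proves the first inequality of (3.2). This is the Birman–Solomyak inequality in the present case.

For the other two bounds we deduce the Frobenius estimate from an operator norm estimate, as is usual for spectral thresholding (e.g. Lounici [10], Rigollet, Hütter [11]).

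We have $\widetilde\Sigma=g(\widehat\Sigma)$, where $g(x)=[x-B(x)]_+$. By (2.2), the spectrum of $\widehat\Sigma$ lies in $[-b,\lambda_1+b]$. On this interval,

$$
|x-g(x)|\le\max\{b,\,B(\lambda_1+b)\}\le 3b/2,
$$

where the last step uses the growth condition on $B$, as in [8]. Therefore

$$
\|E\|_\infty\le\|\Sigma-\widehat\Sigma\|_\infty+\|\widehat\Sigma-\widetilde\Sigma\|_\infty\le 5b/2.\tag{4.1}
$$

Let $V=\operatorname{span}\{p_1,\dots,p_\tau,q_1,\dots,q_\tau\}$, which has dimension at most $2\tau$. On $V^\perp$ the operator $E$ agrees with $R-\widetilde R$, where

$$
R=\sum_{i>\tau}\lambda_i\langle\,\cdot\,,p_i\rangle p_i,\qquad\widetilde R=\sum_{i>\tau}\widetilde\lambda_i\langle\,\cdot\,,q_i\rangle q_i.
$$

Both operators are non-negative, so $\operatorname{Tr}(R\widetilde R)\ge0$. Computing the norm in an orthonormal basis adapted to $V\oplus V^\perp$, we obtain

$$
\|E\|_{HS}^2\le2\tau\|E\|_\infty^2+\|R-\widetilde R\|_{HS}^2\le\frac{25}{2}\,\tau b^2+\sum_{i>\tau}\bigl(\lambda_i^2+\widetilde\lambda_i^2\bigr).
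$$

Since $0\le\widetilde\lambda_i\le\lambda_i$, this proves (3.2).

Finally, if $\widetilde\lambda_i>0$, equation (2.1) at $u=q_i$ gives $\langle\Sigma q_i,q_i\rangle\ge\widehat\lambda_i-B(\widehat\lambda_i)=\widetilde\lambda_i$, that is, $\langle Eq_i,q_i\rangle\ge0$. Hence $\operatorname{Tr}(\widetilde\Sigma E)\ge0$, and by (4.1)

$$
\|E\|_{HS}^2=\operatorname{Tr}(\Sigma E)-\operatorname{Tr}(\widetilde\Sigma E)\le\|E\|_\infty\operatorname{Tr}(\Sigma)\le\frac52\,b\operatorname{Tr}(\Sigma).\qquad∎
$$
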